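# A sharp dimension threshold for Bayesian infinite factor models

Claude

*Autonomous unpublished manuscript*

## Summary

We determine when the multiplicative gamma process prior learns a high-dimensional covariance matrix. The data are $n$ observations on $p$ variables from a correctly specified Gaussian factor model with a fixed number of factors. The posterior is consistent, in Kullback–Leibler divergence per variable and for the idiosyncratic variances, if and only if either $p=o(n^2)$ or an explicit moment inequality holds. The inequality fails under the default hyperparameters whenever the idiosyncratic variances all exceed 0·15. When $p/n^2\to\infty$ we identify the limit exactly. A multitude of weak factors imitates independent noise, and the idiosyncratic variances are reduced by the common amount that makes them most probable under their prior. The posterior then becomes certain that independent variables predict one another. Truncation at $o(n)$ factors removes the effect, as does a change of one hyperparameter. We also give a consistency theorem that applies to any prior on covariance matrices and needs no sieve or entropy condition.

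*Some key words:* Factor analysis; High-dimensional data; Large deviations; Multiplicative gamma process; Neyman–Scott problem; Phase transition; Posterior consistency.

## 1. Introduction

An infinite factor model writes a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has infinitely many columns of decreasing size. Bhattacharya & Dunson (2011) introduced the multiplicative gamma process prior for this model, with gene expression studies in mind, and applied it with $p=7400$ and 160 training subjects. They supported it in two ways: the posterior is consistent for fixed $p$, and under the prior a few columns approximate the whole matrix. The construction has since been examined by Durante (2017) and developed by Legramanti et al. (2020) and Schiavon et al. (2022), among many others.

The available theory does not say what this posterior does in the regime for which it was designed. The fixed-$p$ argument is still used to justify new priors of the same type (Liu et al., 2026). Contraction with growing $p$ has been proved for other priors, built to suit sparse loadings (Pati et al., 2014; Ohn & Kim, 2022; Ohn et al., 2024). Chattopadhyay et al. (2024) found that a large $p$ is beneficial when the factors are estimated in advance by a singular value decomposition. Mauri & Dunson (2026) extended that approach to an overfitted number of factors, with theory for $p$ proportional to $n$ and spherical $\Sigma$. None of these results covers the posterior under the untruncated multiplicative gamma process.

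There are reasons for caution. Each variable brings its own variance parameter, as in the problem of Neyman & Scott (1948). In the work closest to ours, Ma & Liu (2022) showed that independent sparsity priors can inflate the loadings when $p\gg n$, because scale can be traded between loadings and factors. Mixture models can misjudge the number of components (Miller & Harrison, 2013) and can degenerate as the dimension grows (Chandra et al., 2023). The mechanism found here is different: it exchanges idiosyncratic variance for common variance, and it is absent from models with $o(n)$ factors.

In this article we give a necessary and sufficient condition for consistency, with no logarithmic gap, and compute the limit beyond the threshold. The key observation is that the infinite model can use its spare columns to improve the fit of the prior on $\Sigma$. Doing so gains an amount of order $p$ in log marginal likelihood. The data can object only through the fluctuations of an $n\times n$ matrix, which supply evidence of order $n^2$. Section 2 states the main results, and §§ 3 and 4 develop the two sides of this comparison. Proofs are collected in the Appendix.

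## 2. Infinite factor models in high dimensions

### 2·1. *Model, prior and data*

Let $Y$ be the $n\times p$ data matrix. The model is
$$
Y=\eta\Lambda^{\mathrm T}+\mathcal E\,\Sigma^{1/2},\qquad \Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2),
$$
where the $n\times\infty$ matrix $\eta$ and the $n\times p$ matrix $\mathcal E$ have independent $N(0,1)$ entries. The rows of $Y$ are therefore independent $N_p(0,\Omega)$. We write $\lambda_j$ for row $j$ of $\Lambda$, and $\lambda^{(h)}$, $\eta^{(h)}$, $y^{(j)}$ for columns of $\Lambda$, $\eta$, $Y$. The prior $\Pi$ of Bhattacharya & Dunson (2011) is
$$
\lambda_{jh}=\tau_h^{-1/2}\xi_{jh},\quad \tau_h=\prod_{l\le h}\delta_l,\quad \delta_1\sim\mathrm{Ga}(a_1,1),\quad \delta_l\sim\mathrm{Ga}(a_2,1)\ \ (l\ge2),\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma),\tag{1}
$$
with the $\xi_{jh}$, $\delta_l$ and $\sigma_j^2$ independent. Each $\xi_{jh}$ has the $t_\nu$ distribution, that is, $N(0,\phi^{-1})$ with $\phi\sim\mathrm{Ga}(\nu/2,\nu/2)$, and has variance $v=\nu/(\nu-2)$. We hold the hyperparameters fixed, with $a_1>1$, $a_2>2$ and $\nu\ge3$. The defaults of that paper include $\nu=3$, $a_\sigma=1$ and $b_\sigma=0{\cdot}3$.

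The data are generated as $Y=\eta_0\Lambda_0^{\mathrm T}+\mathcal E_0\Sigma_0^{1/2}$, with a fixed number $k_0\ge0$ of standard Gaussian factors. Put $\Omega_0=\Lambda_0\Lambda_0^{\mathrm T}+\Sigma_0$ and $\Sigma_0=\mathrm{diag}(s_1,\ldots,s_p)$. We regard the variables as sampled from a population.

*Condition* 1. The pairs $(\lambda_{0j},s_j)$ are independent copies of a pair $(\lambda_0,s)$ having a bounded density $f_0$ with compact support in $\mathbb R^{k_0}\times(0,\infty)$. As $n\to\infty$, $n\log n=o(p)$ and $\log p=o(n)$.

Condition 1 is assumed except in § 3·1. Let $s_-$ and $s_+$ be the endpoints of the support of $s$. Let $P^*$ be the joint law of the true parameters, the data and one draw from the posterior. Limits of random quantities are in $P^*$-probability, so they are statements of posterior concentration.

Our main loss is $K(\Omega_0,\Omega)/p$, where
$$
K(\Omega_0,\Omega)=\tfrac12\{\mathrm{tr}(\Omega^{-1}\Omega_0)-p-\log\det(\Omega^{-1}\Omega_0)\}.
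$$
For a $p\times p$ matrix $A$ we also use
$$
d(A)=\inf\{\epsilon>0:\text{at most }\epsilon p\text{ singular values of }A\text{ exceed }\epsilon\}.
$$
This function is subadditive, and is bounded by $\mathrm{rank}(A)/p$ and by the operator norm $\|A\|$. Thus $d(\Sigma-\Sigma_0)\to0$ means that all but a vanishing fraction of the idiosyncratic variances are learned.

### 2·2. *The threshold and the limit*

Let $g$ be the inverse gamma density of $\sigma_j^2$ in (1), extended by zero to $(-\infty,0]$, and define
$$
\ell(c)=E\{\log g(s-c)\}\qquad(c\ge0).
$$
This measures how plausible the true variances would look to the prior after each had been reduced by $c$.

**Proposition 1.** *The function $\ell$ has a unique maximizer $c_*\in[0,s_-]$, and $c_*=0$ if and only if*
$$
b_\sigma E(s^{-2})\ge(a_\sigma+1)E(s^{-1}).\tag{2}
$$

**Theorem 1.** *Under prior* (1) *and Condition* 1*, the following statements hold.*

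(i) *If $p=o(n^2)$, or if* (2) *holds, then $K(\Omega_0,\Omega)/p\to0$ and $d(\Sigma-\Sigma_0)\to0$.*

(ii) *If* (2) *fails and $\liminf p/n^2>0$, then for every sequence $\epsilon_n\to0$,*
$$
P^*\{K(\Omega_0,\Omega)/p\le\epsilon_n\ \text{ or }\ d(\Sigma-\Sigma_0)\le\epsilon_n\}\to0 .
$$

(iii) *If $p/n^2\to\infty$, then $d(\Sigma-\Sigma_0+c_*I)\to0$, $d(\Omega-\Omega_0+c_*I)\to0$ and*
$$
\frac{K(\Omega_0,\Omega)}{p}\to\frac12E\left(\frac{s}{s-c_*}-1-\log\frac{s}{s-c_*}\right).\tag{3}
$$

The failure affects the identified parameter $\Omega$ and not merely its decomposition. It occurs although the likelihood is correct and the prior has full support. The limit does not depend on $a_1$, $a_2$, $\nu$ or the true loadings.

The following calculation explains the exponent. Suppose that $q$ extra columns together contribute variance $c$ to each variable. Keeping $q$ successive $\tau_h$ at one level costs order $q$ in log prior probability. Passing these columns off as independent noise costs order $n^2p^2c^4/q^2$ in log likelihood. The reward is $p\{\ell(c)-\ell(0)\}$, which is of order $pc$. Optimizing over $q$ and $c$ suggests a shift of order $\min(1,p/n^2)$. Theorem 1 establishes the resulting threshold and limit; we do not prove the suggested rate below the threshold.

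### 2·3. *Regression, truncation and choice of hyperparameters*

In latent factor regression one coordinate is the response and the others are predictors. With response $j$, the residual variance is $r_j(\Omega)=1/(\Omega^{-1})_{jj}$.

**Corollary 1.** *If $p/n^2\to\infty$, then for every $\epsilon>0$ the fraction of indices $j$ with $|r_j(\Omega)-r_j(\Omega_0)+c_*|>\epsilon$ tends to zero.*

For example, let the variables be independent, with variances uniform on $(0{\cdot}9,1{\cdot}1)$, and use the default $a_\sigma$ and $b_\sigma$. Then $c_*\approx0{\cdot}81$. The posterior becomes certain that about four-fifths of the variance of a typical variable is explained by the others, when none of it is. This is a statement about posterior draws, and hence about credible sets; it makes no claim about the posterior mean of $\Omega$.

The effect requires an untruncated model, or at least a very large one.

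**Theorem 2.** *Let $k_n\to\infty$ with $k_n=o(n)$. If the columns of $\Lambda$ after the first $k_n$ are removed from* (1)*, then $K(\Omega_0,\Omega)/p\to0$ and $d(\Sigma-\Sigma_0)\to0$ for every $p$ allowed by Condition* 1*. Under the untruncated prior with $p/n^2\to\infty$, for every $\epsilon>0$,*
$$
P^*\Bigl\{(np)^{-1}\Bigl\|\sum_{h>k_n}\eta^{(h)}\lambda^{(h)\mathrm T}\Bigr\|_F^2\ge c_*-\epsilon\Bigr\}\to1 .
$$

Theorem 1 of Bhattacharya & Dunson (2011) shows that a multiple of $\log p$ columns suffices to approximate the prior. When $c_*>0$ and $p/n^2\to\infty$, the corresponding posteriors of $\Sigma$ are nevertheless asymptotically mutually singular. A sampler that retains $o(n)$ columns cannot then represent the infinite model, and it is the truncated posterior that is consistent.

There is also a remedy within the infinite model, which preserves conjugacy. Suppose that the variables are on a scale for which $s\le1$. If $b_\sigma\ge a_\sigma+1$, then (2) holds because $s^{-2}\ge s^{-1}$. Otherwise, (2) fails whenever $s$ always exceeds the prior mode $b_\sigma/(a_\sigma+1)$. Theorem 1 therefore gives the following rule.

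**Corollary 2.** *The untruncated posterior is consistent for all $f_0$ with $s\le1$ and all $p$ allowed by Condition* 1 *if and only if $b_\sigma\ge a_\sigma+1$.*

## 3. Consistency below the threshold

### 3·1. *A test with quadratic error exponent*

The first ingredient concerns arbitrary covariance matrices. It uses a Frobenius-norm statistic of the kind studied by Ledoit & Wolf (2002). The quadratic speed is familiar from large deviations of spectral measures (Ben Arous & Guionnet, 1997), but we need a bound that is uniform over all alternatives, however ill-conditioned.

**Lemma 1.** *For every $a\in(0,1)$ there are $b\in(0,a)$ and sets $\mathcal A_{n,p}$ with the following properties. Let $X$ have $n$ independent $N_p(0,M)$ rows, and let $\min(n,p)\to\infty$. Then $\mathrm{pr}(X\in\mathcal A_{n,p})\to1$ uniformly over $M$ with $\|M-I\|\le b$ and $|\mathrm{tr}\,M-p|\le1$. Moreover, eventually*
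$$
\sup_{d(M-I)>a}\mathrm{pr}(X\in\mathcal A_{n,p})\le\exp\{-b\min(n,p)^2\}.
$$

This gives a high-dimensional form of the theorem of Schwartz (1965) in which prior mass is the only requirement.

**Theorem 3.** *Let $\min(n,p)\to\infty$, let $\Omega_0$ be any sequence of positive definite matrices and let $\Pi_n$ be any priors. If $\Pi_n\{nK(\Omega_0,\Omega)\le t_n\}\ge e^{-t_n}$ for some $t_n=o\{\min(n,p)^2\}$, then*
$$
d(\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}-I)\to0 .
$$
*The hypothesis holds for prior* (1) *if $p\ge n$, $p\log p=o(n^2)$, $k_0$ is fixed, and the entries of $\Lambda_0$, $\Sigma_0$ and $\Sigma_0^{-1}$ are bounded.*

The last statement covers nonrandom and sparse loadings, which Condition 1 excludes, at the price of a logarithm and a weaker loss.

### 3·2. *Separating the factors from the noise*

Learning $\Omega$ does not by itself imply learning $\Sigma$, since $\Lambda\Lambda^{\mathrm T}$ could be nearly diagonal. The next result shows that the prior makes this too costly.

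**Lemma 2.** *For every $a\in(0,1)$ and $A>0$ there is $\epsilon>0$ such that, for large $p$,*
$$
\Pi\{d(\Lambda\Lambda^{\mathrm T})>a,\ \ d(\Lambda\Lambda^{\mathrm T}-\Delta)\le\epsilon\text{ for some diagonal }\Delta\}\le e^{-Ap}.
$$

## 4. Behaviour at and above the threshold

### 4·1. *Weak factors as noise*

Let $W_2$ be the quadratic Wasserstein distance for the Frobenius norm, and let $G$ be an $n\times p$ matrix of independent $N(0,1)$ entries, independent of everything else. One weak factor is hard to distinguish from a small increase in the noise variance, even with $t_3$ loadings.

**Lemma 3.** *Fix $u>0$. Suppose that $\liminf p/n^2>0$ and that $\tau/p$ stays in a compact subset of $(0,\infty)$. Let $z\sim N_n(0,I)$, and let $\lambda\in\mathbb R^p$ have independent entries distributed as $\tau^{-1/2}t_\nu$, independently of $z$. The event*
$$
\|z\|^2\le2n,\qquad \sum_j\lambda_j^4\le u^2/(100n)\tag{4}
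$$
*has probability tending to one. Conditionally on* (4)*, the entries of $X=z\lambda^{\mathrm T}$ are uncorrelated with common variance $w=\{1+o(1)\}v/\tau$, and for large $n$,*
$$
W_2\{X+u^{1/2}G,\ (u+w)^{1/2}G\}\le C_\nu u^{-3/2}\,np/\tau^2 .
$$
*All three statements are uniform in $\tau$.*

From now on we condition on $\eta_0$. It suffices to treat a nonrandom sequence with $nI/2\le\eta_0^{\mathrm T}\eta_0\le2nI$, since this event has probability tending to one and no constant below depends on the sequence.

Let $P$ be the joint law of $(\tau,\xi,\Sigma,\eta,Y)$ when the parameters are drawn from the prior. Let $\mathcal F$ be the set of densities of $B\xi$, where $B$ is a $k_0\times m$ matrix of rank $k_0$, $m$ is finite and $\xi$ has independent $t_\nu$ entries. If $k_0=0$, take $m=0$ and $\mathcal F=\{1\}$. Define
$$
D(c)=\inf_{f\in\mathcal F}E\left\{\log\frac{f_0(\lambda_0,s)}{f(\lambda_0)g(s-c)}\right\}.
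$$
Then $D(0)$ is finite and $D(c)=D(0)+\ell(0)-\ell(c)$, so $D$ is minimized at $c_*$. Linear images of the loadings appear because the posterior is free to take linear combinations of the true factors.

The next result transfers rare events from $P$ to $P^*$, in the manner of Barron (1988), with an explicit exponent.

**Proposition 2.** *Let $0\le c<s_-$, $0<\kappa<1/2$ and $x>0$. If $c>0$, suppose that $\gamma=\liminf p/n^2\in(0,\infty]$. For events $\mathcal B_n$ determined by $(\tau,\xi,\Sigma,\eta,Y)$,*
$$
\limsup p^{-1}\log P(\mathcal B_n)<-D(c)-C\kappa\log(1/\kappa)-x
$$
*implies*
$$
\limsup P^*(\mathcal B_n)\le Cc^4/(\gamma\kappa^2x).
$$
*The last bound is read as zero if $c=0$ or $\gamma=\infty$. The constant $C$ does not depend on $\kappa$ or $x$, and depends on $c$ only through a positive lower bound for $s_--c$.*

In particular, $P^*(\mathcal B_n)\to0$ whenever $P(\mathcal B_n)\le e^{-p\{D(0)+1\}}$ eventually. We call such events negligible.

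### 4·2. *The common shift*

It remains to show that the posterior has no better option than a common shift. Let $\eta_0^+=(\eta_0^{\mathrm T}\eta_0)^{-1}\eta_0^{\mathrm T}$ and $Q=I-\eta_0\eta_0^+$, and put
$$
\Gamma=n^{-1/2}Q\eta\,\mathrm{diag}(\tau_h^{-1/2}),\qquad \hat c=v\|\Gamma\|_F^2,\qquad x_j=\eta_0^+\eta\lambda_j .
$$
Here $x_j$ is the implied loading on the true factors, and $\hat c$ is the variance carried by factors in all other directions. Let $\hat H$ be the empirical distribution of the pairs $(x_j,\sigma_j^2)$, let $H_c$ be the law of $(\lambda_0,s-c)$, and let $d_{\rm BL}$ be the bounded Lipschitz metric.

**Lemma 4.** *There is a constant $A$ such that $\|\Gamma\|\le An^{-1/2}$ and $\hat c\le s_++1$ with $P^*$-probability tending to one. Moreover, $d(\Sigma-\Sigma_0+\hat cI)\to0$ and $d_{\rm BL}(\hat H,H_{\hat c})\to0$.*

**Lemma 5.** *For every $c\ge0$ and every finite $D'<D(c)$ there is $\epsilon>0$ such that, for all $n$ and $p$, almost surely*
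$$
P\{d_{\rm BL}(\hat H,H_c)\le\epsilon\mid\eta,\tau\}\le e^{-pD'} .
$$

The exponents in Proposition 2 and Lemma 5 agree, which forces $\hat c$ towards $c_*$ when $p/n^2\to\infty$.

## Appendix

### *Proofs*

Constants $C$ may change from line to line, and KL denotes Kullback–Leibler divergence. Write $L=\Lambda\Lambda^{\mathrm T}$. We use five elementary facts.

(F1) If $p$ independent events each have probability at most $\pi$, then at least $\epsilon p$ of them occur with probability at most $2^p\pi^{\epsilon p}$.

(F2) By Markov's inequality, $\Pi(\sum_{h>k}\tau_h^{-1}>1/p)\le Cp(a_2-1)^{-k}$.

(F3) Suppose that, after at most $\epsilon p$ rows and $\epsilon p$ columns of $\Lambda$ are set to zero, every row has sum of squares at most $\epsilon^2$. Then $d(L)\le3\epsilon$. Indeed, the modification has rank at most $2\epsilon p$, and the remainder has at most $\epsilon p$ squared singular values above $\epsilon$.

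(F4) If the $\xi_h$ are independent $t_\nu$ and $Z$ is independent of them, then $\mathrm{pr}(|\sum_hb_h\xi_h+Z|\le x)\le x/\|b\|$. To see this, condition on the $\phi_h$ and use Jensen's inequality, which gives $E(\sum_hb_h^2/\phi_h)^{-1/2}\le E(\phi^{1/2})/\|b\|\le1/\|b\|$.

(F5) For probability measures $R$ and $R'$, $R\{\log(dR/dR')>x\}\le\{\mathrm{KL}(R,R')+1\}/x$, since the negative part of the log ratio has mean at most one.

*Proof of Proposition* 1. For $c<s_-$ put $U=1/(s-c)$. Then $\ell'(c)=(a_\sigma+1)E(U)-b_\sigma E(U^2)$. The derivative of $E(U^2)/E(U)$ has the sign of $2E(U^3)E(U)-\{E(U^2)\}^2$, which is positive by the Cauchy–Schwarz inequality. Hence $\ell'$ has at most one zero, is positive before it and is negative after it.

Since $\log g$ is bounded above, Fatou's lemma shows that $\ell$ is upper semicontinuous. Since $(\log g)'$ is bounded below on $(0,\infty)$, it follows that $\ell(c)\to\ell(s_-)$ as $c\uparrow s_-$. Finally, $\ell=-\infty$ beyond $s_-$. Thus the maximizer is unique, and it is zero exactly when $\ell'(0)\le0$. □

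*Proof of Lemma* 1. Put $\epsilon=a^3/14$, $N=\min(n,\lfloor\epsilon^2p/100\rfloor)$ and $N_2=N(N+1)/2$. Let $W$ be the $N\times N$ matrix of inner products of the first $N$ rows of $X$. Then $W=\sum_h\mu_hz_hz_h^{\mathrm T}$, where $\mu_1\ge\cdots\ge\mu_p$ are the eigenvalues of $M$ and the $z_h$ are independent $N_N(0,I)$. Define
$$
\mathcal A=\{\|W-pI\|_F^2\le2(1+\epsilon)pN_2\}.
$$

Suppose that $\|M-I\|\le\epsilon/4$. The variable $\|\sum_h\mu_h(z_hz_h^{\mathrm T}-I)\|_F^2$ has mean $2N_2\,\mathrm{tr}(M^2)\le2(1+0{\cdot}6\epsilon)pN_2$. In its expansion the diagonal terms are independent, and the cross terms for distinct unordered pairs are uncorrelated. Its variance is therefore $O(pN^4+p^2N^2)$. If also $|\mathrm{tr}\,M-p|\le1$, Chebyshev's inequality gives $\mathrm{pr}(\mathcal A)\to1$.

For the alternative we use the Fourier method for concentration functions (Esseen, 1966). Put $\beta=\epsilon^2/40$. Let $Z$ be $(\beta/p)^{1/2}$ times a standard Gaussian element of the $N_2$-dimensional space of symmetric matrices, with eigenvalues $\zeta_i$. Then
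$$
E\exp\Bigl(-\frac{\beta}{2p}\|W-pI\|_F^2\Bigr)=E\exp[\mathrm i\,\mathrm{tr}\{Z(W-pI)\}]\le E\prod_{h,i}(1+4\mu_h^2\zeta_i^2)^{-1/4}.
$$
Set
$$
\rho=16\beta N/p,\qquad \psi(\mu)=\rho^{-1}\log(1+\rho\mu^2),\qquad F^2=\sum_i\min(\zeta_i^2,\rho/4).
$$
By concavity of the logarithm, the product is at most $\exp\{-F^2\sum_h\psi(\mu_h)\}$.

The function $F$ is 1-Lipschitz in $Z$ by the Hoffman–Wielandt inequality. It equals $\|Z\|_F$ with probability tending to one, because $\|Z\|^2\sim2\beta N/p$. Gaussian concentration gives $\mathrm{pr}\{F^2<(1-\epsilon)\beta N_2/p\}\le\exp(-\epsilon^2N_2/10)$ for large $N$. If $\sum_h\psi(\mu_h)\ge(1+4\epsilon)p$, Markov's inequality now yields
$$
\mathrm{pr}(\mathcal A)\le e^{\beta(1+\epsilon)N_2}\{e^{-\epsilon^2N_2/10}+e^{-\beta(1-\epsilon)(1+4\epsilon)N_2}\}\le2e^{-\beta\epsilon N_2}.
$$

Suppose instead that $\sum_h\psi(\mu_h)<(1+4\epsilon)p$. For $h>N/2$, monotonicity gives $\log(1+\rho\mu_h^2)\le4p\rho/N=64\beta$. Hence $\rho\mu_h^2\le2\epsilon^2$, so that $\mu_h^2\le5p/N$ and $\psi(\mu_h)\ge(1-\epsilon^2)\mu_h^2$. Consequently $\sum_{h>N/2}\mu_h^2\le(1+5\epsilon)p$.

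If also $\sum_{h>N/2}\mu_h\ge(1-\epsilon)p$, then $\sum_{h>N/2}(\mu_h-1)^2\le7\epsilon p$, which implies $d(M-I)\le a$. We may therefore assume that $\sum_{h>N/2}\mu_h<(1-\epsilon)p$.

Let $J$ be the projection of rank $N'=\lceil N/2\rceil$ orthogonal to the $z_h$ with $h\le N/2$. Then $\mathrm{tr}(JW)$ is a sum over $h>N/2$ of independent variables $\mu_h\chi^2_{N'}$. On $\mathcal A$,
$$
\mathrm{tr}(JW)\ge N'p-N'^{1/2}\|W-pI\|_F\ge(1-\epsilon/2)N'p ,
$$
which exceeds the mean by at least $\epsilon N'p/2$. By Bernstein's inequality this has probability at most $\exp[-C^{-1}\min\{\epsilon^2Np,\ \epsilon N(Np)^{1/2}\}]$. Since $N\le p$ and $N$ is of order $\min(n,p)$, both cases give the stated bound for small $b$. □

*Proof of Theorem* 3. Let $P_0$ be the true law of $Y$ and $P_Y$ its prior marginal law. Jensen's inequality gives $\mathrm{KL}(P_0,P_Y)\le2t_n$. For any event $\mathcal B$ in $(\Omega,Y)$,
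$$
P^*(\mathcal B)\le P_0\{\log(dP_0/dP_Y)>x\}+e^xP(\mathcal B).
$$
Take $\mathcal B=\{Y\Omega_0^{-1/2}\in\mathcal A_{n,p},\ d(\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}-I)>a\}$ and $x=b\min(n,p)^2/2$. Lemma 1 and (F5) give the first assertion.

For prior (1), require $\tau_h\in[1,2]$ for $h\le k_0$ and $\tau_{k_0+1}\in[n,2n]$. Require the entries of $\Sigma$ and of the first $k_0$ columns of $\Lambda$ to be within $p^{-2}$ of their true values. Given these events, the other columns have total sum of squares at most $Cp/n$ with probability at least $1/2$. The intersection has prior probability at least $\exp(-Cp\log p)$. On it, write $\Omega=\Omega'+L'$, where $L'$ comes from the other columns. Then
$$
K(\Omega_0,\Omega)\le K(\Omega_0,\Omega')+\tfrac12\mathrm{tr}(\Omega'^{-1}L')\le Cp/n. \qquad\square
$$

*Proof of Lemma* 2. We first record a singular value bound. Let $X$ have $r$ independent rows $U^{\mathrm T}\xi_i+b_i\in\mathbb R^{2r}$, where $U$ has orthonormal columns, the $b_i$ are fixed and each $\xi_i$ has independent $t_\nu$ entries. Then
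$$
\mathrm{pr}(\text{fewer than }r/2\text{ singular values of }X\text{ exceed }\epsilon_1r^{1/2})\le r(C\epsilon_1)^r.\tag{A1}
$$
Indeed, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others (Tao & Vu, 2010, Lemma A.4). On the event in (A1), one such distance is at most $\epsilon_1(2r)^{1/2}$. An orthogonal projection to $r$ dimensions of a vector with independent entries of bounded density has density at most $C^r$ (Rudelson & Vershynin, 2015, Theorem 1.1). A ball of radius $\epsilon_1(2r)^{1/2}$ in $\mathbb R^r$ has volume at most $(C\epsilon_1)^r$, and (A1) follows.

By (F2), choose $A'$ such that $\sum_{h>A'p}\tau_h^{-1}\le1/p$ except with probability $e^{-(A+1)p}$, and fix such a $\tau$. Call column $h$ large if $\tau_h^{-1}\ge a'/p$. The other columns satisfy $\sum\tau_h^{-1}\le A'a'+1/p$. For small $a'$, Markov's inequality and (F1) show that, except with probability $e^{-(A+1)p}$, at most $ap/3$ rows have sum of squares above $(a/3)^2$ over these other columns. If there are at most $ap/3$ large columns, (F3) then gives $d(L)\le a$.

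Otherwise, select $8r$ large columns, with $r=\lfloor ap/24\rfloor$, and disjoint sets $J_1$ and $J_2$ of $r$ and $4r$ rows. Let $\Xi_1$ and $\Xi_2$ be the corresponding blocks of $(\xi_{jh})$. The $(J_1,J_2)$ block of $L$ is $\Xi_1T+T_0$, where $T=\mathrm{diag}(\tau_h^{-1})\Xi_2^{\mathrm T}$ and $T_0$ involves only unselected columns.

By (A1) applied to $\Xi_2$, the matrix $T$ has $2r$ singular values of size at least $2a'\epsilon_1r^{1/2}/p$. Write $TV=US$ for this part of its singular value decomposition. Apply (A1) conditionally to
$$
(\Xi_1T+T_0)VS^{-1}=\Xi_1U+T_0VS^{-1}.
$$
It follows that the block has at least $r/2$ singular values above $2a'\epsilon_1^2r/p$. For small $\epsilon_1$ both applications of (A1) fail with probability at most $e^{-(A+1)p}$. The block is a submatrix of $L-\Delta$ for every diagonal $\Delta$, so $d(L-\Delta)$ is bounded away from zero. □

*Proof of Lemma* 3. By scaling, take $u=1$. Since $\nu\ge3$, $E\min(1,n\lambda_1^4)\le Cn^{3/4}\tau^{-3/2}$. The second condition in (4) therefore fails with probability at most $Cpn^{3/4}\tau^{-3/2}\to0$. The first also fails with vanishing probability. Sign symmetry and uniform integrability give the assertions about second moments.

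Let $Z$ have independent $N(0,w)$ entries. Let $r_X$ and $r_Z$ be the densities of $X+G$ and $Z+G$ with respect to the law of $G$. The component of $r_X$ of Hermite degree $i$ is determined by the $i$th moments of $X$. Its squared $L_2$ norm is $E\langle X,X'\rangle^i/i!$, where $X'$ is an independent copy; see, for example, Kunisky et al. (2019). The same holds for $Z$. Odd components vanish, and the components of degrees zero and two agree.

We have $\langle X,X'\rangle=\langle z,z'\rangle\langle\lambda,\lambda'\rangle$. Put $V=\sum_j\lambda_j^2\lambda_j'^2$, so that $4nV\le1/25$ by (4). Spherical symmetry of $z$ and Khintchine's inequality for the signs of $\lambda$ give
$$
E\langle z,z'\rangle^{2l}\le(4n)^l(2l-1)!!,\qquad E\langle\lambda,\lambda'\rangle^{2l}\le(2l-1)!!\,E(V^l).
$$
Thus $E\langle X,X'\rangle^{2l}/(2l)!\le25^{2-l}E\{(4nV)^2\}$ for $l\ge2$. Furthermore,
$$
E(V^2)=\sum_{j,j'}\{E(\lambda_j^2\lambda_{j'}^2)\}^2\le C(p^2\tau^{-4}+pn^{-1/2}\tau^{-3})\le Cp^2\tau^{-4}
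$$
for large $n$. For $Z$, the identity $E\exp\langle Z,Z'\rangle=(1-w^2)^{-np/2}$ gives $E\langle Z,Z'\rangle^{2l}/(2l)!\le(npw^2)^l$, and $npw^2\to0$.

By hypercontractivity (Nelson, 1973), the $L_4$ norm of a component of degree $2l$ is at most $3^l$ times its $L_2$ norm. Summing over $l\ge2$ gives $\|r_X-r_Z\|_4\le Cnp/\tau^2$. Direct calculation gives $\|1/r_Z\|_2^2=\{(1+w)^3/(1+3w)\}^{np/2}\to1$. Hence
$$
\mathrm{KL}(X+G,Z+G)\le E\{(r_X-r_Z)^2/r_Z\}\le\|r_X-r_Z\|_4^2\,\|1/r_Z\|_2\le Cn^2p^2/\tau^4 .
$$
The inequality $W_2^2\le2(1+w)\mathrm{KL}$, valid for a Gaussian reference law with covariance $(1+w)I$ (Talagrand, 1996), completes the proof. □

*Proof of Proposition* 2. Choose $f\in\mathcal F$, with matrix $B$ having $m$ columns, that attains $D(c)$ to within an arbitrarily small $\epsilon$. Put $u=(s_--c)/3$. If $c>0$, put $q=\lceil\kappa p\rceil$ and $T=vq/c$; if $c=0$, put $q=0$. Let $\mathcal T$ be the event
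$$
\tau_h\in[1,2]\ \ (h\le m),\qquad \tau_{m+1}/(np)^{1/2}\in[1,2],\qquad \tau_h\in[T,(1+\kappa)T]\ \ (m+2\le h\le m+q+1).
$$
Call the last $q$ columns weak. The restrictions up to and including the first weak column have probability $e^{-o(p)}$. Each later restriction has conditional probability at least $\kappa/C$. Thus $-\log\Pi(\mathcal T)\le Cp\kappa\log(1/\kappa)+o(p)$.

Let $\vartheta$ consist of $\tau$, $\Sigma$ and the first $m$ columns of $\eta$ and $\xi$. Let $R'$ be the subprobability law of $(\vartheta,Y)$ obtained by restricting $P$ to $\mathcal T$ and to the event that every weak column satisfies (4). Given $\tau\in\mathcal T$, the latter event has probability at least $2^{-q}$. Let $\bar c=\bar c(\tau)$ be the sum over weak columns of the variances $w$ in Lemma 3. Then $c/(1+\kappa)-o(1)\le\bar c\le c+o(1)$.

Define a probability law $R$ for $(\vartheta,Y)$ as follows.

(a) Draw $\tau$ from its prior conditioned on $\mathcal T$.

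(b) For $h\le m$, draw $\tau_h^{-1/2}\eta^{(h)}$ from the normal law with covariance $I/p$ centred at column $h$ of $\eta_0B$.

(c) Independently over $j$, draw $\xi_j^\circ=(\xi_{j1},\ldots,\xi_{jm})^{\mathrm T}$ and $\sigma_j^2$ with density
$$
\frac{f_0(B\xi_j^\circ,\sigma_j^2+\bar c)}{f(B\xi_j^\circ)g(\sigma_j^2)}
$$
relative to their prior. Set $\lambda_{0j}=B\xi_j^\circ$ and $s_j=\sigma_j^2+\bar c$.

(d) Draw the $y^{(j)}$ independently from $N_n(\eta_0\lambda_{0j},s_jI)$.

The pairs $(\lambda_{0j},s_j)$ have density $f_0$, so $Y$ has its true law under $R$. The $Y$-marginal of $R'$ is bounded above by that of $P$. Integrating $P(\mathcal B_n\mid Y)$ therefore gives, for every $y$,
$$
P^*(\mathcal B_n)\le R\{\log(dR/dR')>y\}+e^yP(\mathcal B_n).\tag{A2}
$$

We bound the contributions to the log ratio. Step (a) and the restrictions (4) contribute at most $Cp\kappa\log(1/\kappa)+o(p)$. Step (b) has divergence $O(n\log p)=o(p)$, so it contributes $o(p)$ in probability by (F5). By the law of large numbers and the Lipschitz continuity of $\log g$ on $[2u,s_+]$, step (c) contributes at most $p\{D(c)+\epsilon+C\kappa+o(1)\}$ in probability.

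For step (d), compare the two normalized conditional laws of $Y$ given $\vartheta$. For large $n$ we have $\sigma_j^2\ge2u$. Each law is then obtained by adding $\eta_0\Lambda_0^{\mathrm T}$, and independent Gaussian noise with column variances $\sigma_j^2-u\ge u$, to one of
$$
U=(u+\bar c)^{1/2}G,\qquad U'=\sum_{h\text{ weak}}\eta^{(h)}\lambda^{(h)\mathrm T}+u^{1/2}G+U''.
$$
Here $U''$ collects the perturbation in (b), column $m+1$ and the columns after $m+q+1$. By joint convexity, the divergence between the two laws is at most $W_2^2(U,U')/(2u)$. This is the usual reverse transport bound (Bobkov et al., 2001).

The density in (c) is bounded, so the $\xi_j^\circ$ have bounded second moments under $R$. As $a_2>2$, it follows that $E\|U''\|_F^2=O\{n+(np)^{1/2}\}=o(p)$. Now replace the weak columns one at a time by Gaussian matrices of the same variance, as in Lindeberg's method. Adding an independent matrix to both arguments does not increase $W_2$, so by Lemma 3 the total cost in $W_2$ is at most
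$$
Cq\,np/T^2\le Cnc^2/\kappa.
$$
The mean divergence for (d) is thus at most $Cn^2c^4/\kappa^2+o(p)$. By (F5), its log ratio exceeds $px$ with probability at most $Cc^4/(\gamma\kappa^2x)+o(1)$. Substitution in (A2), with $\epsilon$ small, proves the result. □

*Proof of Lemma* 4. Under the truth, $\|QY\|^2\le Cp$ with probability tending to one. Work under $P$ given $(\eta,\tau)$, and suppose that $\|\Gamma\|>An^{-1/2}$. Let $e$ be a leading left singular vector of $\Gamma$. The variables $e^{\mathrm T}y^{(j)}$ are independent, and $\|QY\|^2\le Cp$ forces half of them to be at most $(2C)^{1/2}$ in absolute value. By (F4) and (F1) this has probability at most $2^p\{(2C)^{1/2}/A\}^{p/2}$, which is negligible for large $A$.

Next suppose that $\|\Gamma\|\le An^{-1/2}$, and let $\xi_j$ be row $j$ of $\xi$. The off-diagonal part of the quadratic form $\|\Gamma\xi_j\|^2$ has mean zero and variance at most $C\hat c/n$. Its diagonal weights are at most $A^2/n$ and sum to $\hat c/v$. Truncating the $\xi_{jh}^2$ at a level $t\ge1$ gives
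$$
E\bigl|\|\Gamma\xi_j\|^2-\hat c\bigr|\le Ct(\hat c/n)^{1/2}+2\hat c\,E\{\xi_{11}^21(\xi_{11}^2>t)\}.\tag{A3}
$$
Also $n^{-1/2}Qy^{(j)}=\Gamma\xi_j+n^{-1/2}\sigma_jQ\mathcal E^{(j)}$ and $\eta_0^+y^{(j)}=x_j+\sigma_j\eta_0^+\mathcal E^{(j)}$. Hence, for each $\epsilon>0$, the inequalities
$$
\bigl|n^{-1}\|Qy^{(j)}\|^2-\sigma_j^2-\hat c\bigr|\le\epsilon(1+\hat c),\qquad \|\eta_0^+y^{(j)}-x_j\|\le\epsilon
$$
fail with conditional probability $o(1)$, uniformly over such $(\eta,\tau)$. By conditional independence and (F1), failure for $\epsilon p$ indices is negligible.

Under the truth, $n^{-1}\|Qy^{(j)}\|^2$ and $\eta_0^+y^{(j)}$ are within $\epsilon$ of $s_j$ and $\lambda_{0j}$ for all but a vanishing fraction of indices. Thus, with $P^*$-probability tending to one,
$$
|s_j-\sigma_j^2-\hat c|\le\epsilon(2+\hat c),\qquad \|x_j-\lambda_{0j}\|\le2\epsilon
$$
for all but $2\epsilon p$ indices. For small $\epsilon$ this bounds $\hat c$ by $s_++1$. The remaining assertions follow because the empirical law of $(\lambda_{0j},s_j)$ converges to $H_0$. □

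*Proof of Lemma* 5. Given $(\eta,\tau)$, the pairs $(x_j,\sigma_j^2)$ are independent with law $F\otimes g$. Here $F$ is the law of $\sum_hb_h\xi_h$ for some vectors $b_h\in\mathbb R^{k_0}$ with $\sum_h\|b_h\|^2<\infty$. For a closed convex set $\mathcal C$ of laws, the probability that $\hat H\in\mathcal C$ is at most $\exp\{-p\inf_{H\in\mathcal C}\mathrm{KL}(H,F\otimes g)\}$ for every $p$. This follows from Sanov's theorem and supermultiplicativity in $p$; see also Csiszár (1984).

If the lemma fails, there are therefore laws $H^{(l)}\to H_c$, and $F_l$ of the above form, with $\mathrm{KL}(H^{(l)},F_l\otimes g)\le D'$. For $k_0=0$ this contradicts lower semicontinuity, so let $k_0\ge1$.

The bound on the divergence implies that the $F_l$ give some fixed ball probability bounded away from zero. By (F4), the matrices $V_l=\sum_hb_hb_h^{\mathrm T}$ are bounded. Now $F_l$ is a mixture of $N(0,S_l)$, where $S_l=\sum_hb_hb_h^{\mathrm T}/\phi_h$ has mean $vV_l$. Along a subsequence, $V_l\to V$, $S_l\to S$ in law, and $F_l\to F$, the corresponding mixture of $N(0,S)$. Joint lower semicontinuity gives $\mathrm{KL}(H_c,F\otimes g)\le D'$.

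The matrix $V$ is nonsingular, since otherwise $F$ would be carried by a hyperplane. The matrix Cauchy–Schwarz inequality gives $S_l^{-1}\le V_l^{-1}(\sum_h\phi_hb_hb_h^{\mathrm T})V_l^{-1}$, so $E(S_l^{-1})\le V_l^{-1}$. Thus $S$ is almost surely nonsingular, and $F$ has a density $f$.

Truncating the series for $S_l$ sufficiently far out gives densities $f_l\in\mathcal F$ whose mixing matrices also converge in law to $S$. These densities are eventually bounded below, uniformly on the support of $\lambda_0$, and $\liminf f_l\ge f$ pointwise. Fatou's lemma gives $\liminf E\{\log f_l(\lambda_0)\}\ge E\{\log f(\lambda_0)\}$. Hence $D(c)\le\mathrm{KL}(H_c,F\otimes g)\le D'$, a contradiction. □

*Proof of Theorem* 1. Put $c_0=0$ in part (i) and $c_0=c_*$ in part (iii). Apply Proposition 2 with $\kappa$ and $x$ small, and with $c=c_0$, or $c\uparrow c_0$ if $c_0=s_-$. This shows that
$$
\limsup p^{-1}\log P(\mathcal B_n)<-D(c_0)\quad\text{implies}\quad P^*(\mathcal B_n)\to0.\tag{A4}
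$$
Steps 1 and 2 prove that
$$
\hat c\to c_0,\qquad d(L)\to0.\tag{A5}
$$
By Lemma 4, (A5) gives $d(\Sigma-\Sigma_0+c_0I)\to0$ and $d(\Omega-\Omega_0+c_0I)\to0$.

*Step* 1: $p=o(n^2)$. Fix $a$ and take $b$ from Lemma 1. Round each $s_j$ up or down to an integer power $\Delta_j$ of $1+b$. Choose the directions successively so that the partial sums of $s_j/\Delta_j-1$ stay in $[-1,1]$. The matrix $\Delta=\mathrm{diag}(\Delta_j)$ belongs to a fixed set of at most $e^{Cp}$ diagonal matrices.

Let the columns of $U$ be an orthonormal basis for the range of $Q$. Under the truth, $U^{\mathrm T}Y\Delta^{-1/2}\in\mathcal A_{n-k_0,p}$ with probability tending to one. Under $P$, given $(\Lambda,\Sigma)$, the rows of $U^{\mathrm T}Y$ are independent $N_p(0,\Omega)$. Hence the event that some $\Delta$ in the fixed set satisfies
$$
U^{\mathrm T}Y\Delta^{-1/2}\in\mathcal A_{n-k_0,p},\qquad d(\Delta^{-1/2}\Omega\Delta^{-1/2}-I)>a
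$$
has $P$-probability at most $\exp\{Cp-b(n-k_0)^2\}$, and is negligible. As $a$ is arbitrary, $d(\Omega-\Sigma_0)\to0$. Since $\Omega-\Sigma_0=L-(\Sigma_0-\Sigma)$, Lemma 2 gives $d(L)\to0$. Thus $d(\Sigma-\Sigma_0)\to0$, and $\hat c\to0$ by Lemma 4.

*Step* 2: $c_*=0$ *or* $p/n^2\to\infty$. Here $c_0=c_*$. Let $\mathcal I\subset[0,\infty)$ be compact and let $D'<\inf_{\mathcal I}D$. The variable $\hat c$ is a function of $(\eta,\tau)$, and $d_{\rm BL}(H_c,H_{c'})\le|c-c'|$. Lemma 5 and a finite covering of $\mathcal I$ therefore give $\epsilon'>0$ such that
$$
P\{\hat c\in\mathcal I,\ d_{\rm BL}(\hat H,H_{\hat c})\le\epsilon'\mid\eta,\tau\}\le e^{-pD'}.\tag{A6}
$$
Take $\mathcal I=\{c\in[0,s_++1]:|c-c_*|\ge\epsilon\}$. As $D$ is lower semicontinuous with a unique minimizer, we can choose $D'>D(c_*)$. Then (A4) and Lemma 4 give $\hat c\to c_*$.

Next take $\mathcal I=[0,s_++1]$ and $D'$ just below $D(c_*)$. By (F2), the event $\sum_{h>\epsilon p}\tau_h^{-1}>1/p$ has exponentially small prior probability. Its intersection with the event in (A6) satisfies (A4), so its $P^*$-probability tends to zero. On its complement, Markov's inequality and (F1) make it negligible that $\epsilon p$ rows have $\sum_{h>\epsilon p}\lambda_{jh}^2>\epsilon^2$. By (F3), $d(L)\to0$.

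*Step* 3: *the limit of* $K/p$. We use only (A4) and (A5). Put $\bar u=E\{(s-c_0)^{-1}\}$, which is finite because $\ell(c_0)$ is finite. Let $\tilde g$ and $\tilde D$ be defined as $g$ and $D$ with $b_\sigma$ replaced by $b_\sigma/2$. Then
$$
g(t)/\tilde g(t)=2^{a_\sigma}e^{-b_\sigma/(2t)},\qquad \tilde D(c_0)=D(c_0)+a_\sigma\log2-b_\sigma\bar u/2.
$$
Change measure and apply Lemma 5 with $\tilde g$. For each $a>0$ there is $\epsilon>0$ such that
$$
P\Bigl\{d_{\rm BL}(\hat H,H_{c_0})\le\epsilon,\ p^{-1}\sum_j\sigma_j^{-2}>\bar u+a\Bigr\}\le e^{-p\{D(c_0)+b_\sigma a/4\}}.
$$
By (A4) and weak convergence of $\hat H$, $p^{-1}\sum_j\sigma_j^{-2}\to\bar u$. Thus the empirical laws of the $\sigma_j^{-2}$ are uniformly integrable in probability.

Let $\mu_h$ be the eigenvalues of $\Sigma_0^{-1/2}\Omega\Sigma_0^{-1/2}$. Their empirical law converges to the law of $(s-c_0)/s$, and
$$
2K(\Omega_0,\Omega)=\sum_h(\mu_h^{-1}-1+\log\mu_h)+\mathrm{tr}(\Lambda_0^{\mathrm T}\Omega^{-1}\Lambda_0)+O(\log p).\tag{A7}
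$$
Since $\Omega\ge\Sigma$, the $\mu_h^{-1}$ are uniformly integrable in the same sense.

To control the large eigenvalues, note that $\|Y\|_F^2\le Cnp$ with true probability tending to one, while for each $\epsilon>0$,
$$
P(\|Y\|_F^2\le Cnp\mid\Omega)\le e^{C\epsilon np/2}\det(I+\epsilon\Omega)^{-n/2}.
$$
Hence $\log\det(I+\epsilon\Omega)\le2C\epsilon p$ with $P^*$-probability tending to one. The logarithms of the eigenvalues of $\Omega$ above $\epsilon^{-2}$ then sum to at most $4C\epsilon p$. The sum in (A7), divided by $p$, therefore converges to the corresponding expectation.

Finally, $Y\Omega^{-1/2}$ is standard Gaussian under $P$, so $\|Y\Omega^{-1/2}\|^2\le Cp$ outside a negligible event. Since $\Lambda_0^{\mathrm T}=\eta_0^+Y-\eta_0^+\mathcal E_0\Sigma_0^{1/2}$ and $\Omega^{-1}\le\Sigma^{-1}$,
$$
\mathrm{tr}(\Lambda_0^{\mathrm T}\Omega^{-1}\Lambda_0)\le Cp/n+2s_+\max_j\|\eta_0^+\mathcal E_0^{(j)}\|^2\sum_j\sigma_j^{-2}.
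$$
The maximum is $O(n^{-1}\log p)$ in probability, so the right side is $o(p)$. This proves (i) and (iii).

*Step* 4: *part* (ii). Since $\ell'(0)>0$, there is $\alpha>0$ with $D(c)\le D(0)-4\alpha c$ for all small $c>0$. By Lemma 5, there is $\epsilon=\epsilon(c)>0$ such that
$$
P\{d_{\rm BL}(\hat H,H_0)\le\epsilon\}\le e^{-p\{D(0)-\alpha c\}}.
$$
Apply Proposition 2 with $\kappa=c^{5/4}$ and $x=\alpha c$. For small $c$ we have $C\kappa\log(1/\kappa)\le\alpha c$, and so
$$
\limsup P^*\{d_{\rm BL}(\hat H,H_0)\le\epsilon\}\le Cc^{1/2}/(\alpha\gamma).
$$
By Lemma 4, the same bound holds for $\limsup P^*\{d(\Sigma-\Sigma_0)\le\epsilon''\}$, for some $\epsilon''=\epsilon''(c)>0$.

If $K(\Omega_0,\Omega)/p\le\epsilon_n$, then all but $o(p)$ eigenvalues of $\Omega_0^{-1}\Omega$ are within $o(1)$ of one. All but $k_0$ eigenvalues of $\Omega_0$ are bounded, so $d(\Omega-\Sigma_0)=o(1)$. By Lemma 2, outside a negligible event this implies $d(\Sigma-\Sigma_0)\le\epsilon''$. Thus the probability in (ii) has upper limit at most $Cc^{1/2}/(\alpha\gamma)$. Let $c\downarrow0$. □

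*Proof of Corollary* 1. Let $\theta_h$ be the eigenvalues of $\Sigma^{-1/2}L\Sigma^{-1/2}$. Then
$$
\sum_j\{1-\sigma_j^2/r_j(\Omega)\}=\sum_h\theta_h/(1+\theta_h),
$$
and every term on the left is nonnegative. The right side is $o(p)$, because $d(L)\to0$ and $p^{-1}\sum_j\sigma_j^{-2}$ is bounded in probability. Hence $r_j(\Omega)$ is close to $\sigma_j^2$, and so to $s_j-c_*$, for all but a vanishing fraction of indices. The same identity for $\Omega_0$ has right side at most $k_0$, so $r_j(\Omega_0)$ is close to $s_j$ in the same sense. □

*Proof of Theorem* 2. For the truncated prior, Proposition 2 with $c=0$ holds with the same proof, since eventually $m+1\le k_n$. Lemmas 4 and 5 are also unchanged. Now $\Gamma$ has rank at most $k_n$, so $\hat c\le vk_nA^2/n\to0$, and $d(L)\le k_n/p\to0$. Thus (A4) and (A5) hold with $c_0=0$, and Step 3 applies.

For the untruncated prior, let $\Gamma'$ be $\Gamma$ with its first $k_n$ columns set to zero. Then $\hat c-vk_nA^2/n\le v\|\Gamma'\|_F^2\le\hat c$, so $v\|\Gamma'\|_F^2\to c_*$. By (A3) for $\Gamma'$ and (F1), $\|\Gamma'\xi_j\|^2$ is close to $c_*$ for all but a vanishing fraction of indices. The quantity in the theorem is at least $p^{-1}\sum_j\|\Gamma'\xi_j\|^2$. □
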